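# Crawled Sparse Graphs: The Unknown Population Size is a Leaf Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform vertex sample of a sparse exchangeable (graphex) graph does not reveal how large that graph is. Estimators of the edge count therefore need the sampling rate or the population size, and random-walk crawls have been reported to defeat them even then. We show that a crawl needs neither input. For a rank-one graphex with a power-law tail, the unlabelled subgraph induced by the walk determines the hidden numbers of vertices and edges up to a factor $1+o(1)$, as soon as the number of steps is large compared with the average degree. The estimator uses no true degrees, visit order, step count or model parameter. Its information comes from backtracking steps, which create leaves and break the scale invariance of the degree distribution. For tail index $\alpha\le2$ the threshold is sharp, even against an analyst who knows the graphex and the itinerary. For $\alpha>2$ and a known step count, the sharp threshold is the fourth root of the edge count.

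## I. Introduction

Many network data sets are what a crawl left behind. A walker followed links for a while, and the edges among the vertices it reached were released. The itinerary is gone, so are the links leaving the visited set, and nobody recorded the size of the whole network. We ask whether that size can be recovered from the edge list.

For a uniform sample it cannot. Sampling a graphex graph of size parameter $\nu$ at rate $s$ gives the same law as sampling one of size $2\nu$ at rate $s/2$. Xu, Zeng, Paisley and Zhao [1] therefore take the population size as an input, and use the tail index to convert it into a sampling rate. They also test crawls and find that every method fails. Under a random walk, the median error of their design-based oracle rises from $7.8\%$ to $341.5\%$.

This suggests that a crawl is the poorer observation. For learning the size, we prove the opposite. A walk visits a vertex of degree $d$ at a rate proportional to $d$, and then steps straight back with probability $1/d$. The two factors cancel, so backtracks sample vertices uniformly, once every $\bar d$ steps, where $\bar d$ is the average degree. Only a backtrack can make an interior vertex of the walk a leaf of the crawled graph. Comparing the leaves with the other low-degree vertices then gives the missing scale.

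**Contributions.**

1. **The degree law of a crawl.** We compute the low-degree counts of the induced subgraph, with error bounds. Unlike those of a uniform sample, their proportions depend on how much of the graph was covered (Proposition 1).
2. **Size from the edge list alone.** One explicit estimator recovers the vertex count, edge count and tail index for every crawl length $T\gg\bar d$ (Proposition 2). For short crawls there is a closed form in the numbers of vertices of degree one, two and three (Proposition 3).
3. **A sharp threshold.** For $\alpha\le2$, no estimator succeeds when $T=O(\bar d)$ (Proposition 4). For $\alpha>2$ the lower bound changes form, and is attained when $T$ is known (Proposition 5).

At $\alpha=3/2$, for example, slightly more than $n^{1/5}$ steps determine a population of $n$ vertices, and fewer do not.

**What is proved, and what is not.** The results are asymptotic and concern rank-one graphexes, with an arbitrary bounded degree profile outside the tail. We report no experiments. For $\alpha>2$ with $T$ unknown, the upper and lower bounds do not meet.

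## II. Background

**The hidden graph.** Let $W(x,y)=\psi(x)\psi(y)$ with $\psi:\mathbb R_+\to(0,1]$, and let $\rho$ be the image of Lebesgue measure under $\psi$. We assume that for some $c_0,\delta>0$ and $\sigma=1/\alpha\in(0,1)$,

$$\rho((w,1])=c_0w^{-\sigma}\bigl(1+O(w^{\delta})\bigr)\qquad(w\downarrow0).\tag{1}$$

This follows from the second-order condition used in [1]. At size $\nu$, the vertex weights $w_v$ form a Poisson process of intensity $\nu\rho$. Distinct vertices $u,v$ are joined independently with probability $w_uw_v$ [2], [3].

The resulting graph $G$ has degrees $d_v$, with $n_G$ non-isolated vertices and $e_G$ edges. As $\nu\to\infty$,

$$n_G\asymp\nu^{1+\sigma},\qquad e_G\asymp\nu^2,\qquad \bar d=2e_G/n_G\asymp\nu^{1-\sigma}.$$

The proportion of vertices of degree $i$ tends to $p_i=\sigma\Gamma(i-\sigma)/(i!\,\Gamma(1-\sigma))$ [4]. We write $X\sim Y$ when $X/Y\to1$ in probability.

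**The crawl.** Let $X_0,\dots,X_T$ be a simple random walk on $G$, started at a uniform end of a uniform edge. The length $T=T(\nu)$ is deterministic. The analyst sees only the isomorphism class of the subgraph $H$ induced on $R=\{X_0,\dots,X_T\}$. It has $n_H$ vertices, $e_H$ edges and degrees $D_v$, and $N_j$ of its vertices have degree $j$.

## III. Related work

**Size estimation by random walks.** Katzir, Liberty and Somekh [6] estimate the vertex count from collisions among $O(\|\pi\|_2^{-1}+\bar d)$ samples from the stationary law $\pi$. Kanade, Mallmann-Trenn and Verdugo [7] prove this optimal in the worst case in their query model. Ben-Hamou, Oliveira and Peres [8] obtain optimal bounds from intersections of trajectories. Fan and Shin [10] bound the cost of edge counting from random edges in terms of the matching number.

Closest to our setting, Kurant, Butts and Markopoulou [9] replace collisions by induced edges. They note that backtracks occur with probability $1/d$, and discard nearby pairs of steps to remove their effect.

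**Sparse exchangeable graphs.** Veitch and Roy [3] show that a graphex observed at unknown sizes is identified only up to dilation. Naulet et al. [5] estimate $\sigma$ and use it to predict the edge count from a given larger vertex count. The reduction in [1] also starts from that count.

**Crawled subgraphs.** Kurant, Markopoulou and Thiran [11] compute the degree bias of breadth-first search in terms of the covered fraction. Athreya and Röllin [12] study graphs built along a Markov chain on a dense graphon. Our lower bound uses a path model of that kind as a reference law.

**What is new relative to [1] and [6]–[10].** The estimators of [6]–[10] apply to general graphs, but need the true degrees of the sampled vertices and the sampling record. That of [1] needs the population size. Under (1) we need none of these. For $\alpha<2$, our threshold $\nu^{1-\sigma}$ is also polynomially below the collision time $\|\pi\|_2^{-1}\asymp\nu^{1/2}$.

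Two ideas are borrowed. Reading unseen mass from the rarest observations goes back to Good [13]. Introducing exponential holding times to make a posterior factorise is familiar from normalised random measures [14] and reinforced walks [15].

## IV. Theory

Put $S=\sum_vw_v$, $\pi_v=w_v/S$, $\tau=T/S^2$ and $n_0=\Gamma(1-\sigma)c_0\nu S^\sigma$. Two functions of the weights describe the crawl:

$$q=\sum_v\pi_v\bigl(1-e^{-T\pi_v}\bigr),\qquad B=\tau n_0 .\tag{2}$$

The *coverage* $q$ approximates the chance that a typical edge end lies in $R$. The quantity $B$ approximates the number of backtracks. All proofs are in the Appendix.

### A. The degree law of a crawl

Define $A_\sigma$ and the coefficients $b_i=b_i(q)$ by

$$A_\sigma(x)=\frac{1-x^\sigma}{1-x},\qquad \sum_{i\ge0}b_iz^i=A_\sigma\bigl(q(1-z)\bigr).\tag{3}$$

**Proposition 1 (Degree counts).** *Let $\nu^\kappa\le T\le\nu^{1+o(1)}$ for some $\kappa>0$, and let $1\le j\le\nu^{o(1)}$. Then $q\asymp\min(1,T/\nu)$, $B\sim T/\bar d$ and $e_H\sim q^2e_G$. For some $\epsilon>0$,*

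$$N_j=M_j+O_P\bigl(\nu^{-\epsilon}M_j+\sqrt{M_j}+1\bigr),\qquad M_j=B\,\frac{j-1+q}{q}\,b_{j-1}.\tag{4}$$

*Moreover $b_0=A_\sigma(q)\in[\sigma,1]$, and for $i\ge1$,*

$$(1-q)b_i+qb_{i-1}=q^\sigma p_i,\qquad q^\sigma p_{i+1}\le b_i\le q^\sigma p_i.\tag{5}$$

So the design-based formula $e_H/s^2$ is correct for a crawl once $s$ is replaced by $q$. The coverage is very different from the fraction of vertices reached. It approaches one when $T\gg\nu$, while that fraction can still tend to zero. This accounts qualitatively for the oracle's failure in [1].

By (5), the counts of degree at least two have order $Bq^{\sigma-1}$, whereas the leaf count has order $B$. Their ratio identifies $q$.

### B. The crawl determines the size

**Proposition 2 (Recovery at every length).** *Suppose $T/\nu^{1-\sigma}\to\infty$. The estimators of Section V, which are functions of the degree sequence of $H$ alone, satisfy*

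$$\hat n\sim n_G,\qquad \hat e\sim e_G,\qquad\hat\sigma\sim\sigma .$$

There is no upper restriction on $T$. This matters because an unlabelled long crawl cannot be cut down to a short one. When the crawl is short, the estimator can be written in one line.

**Proposition 3 (Closed form).** *If $\nu^{1-\sigma}\ll T\ll\nu$, the same conclusions hold for*

$$\hat\sigma=1-\frac{N_3}{N_2},\qquad \hat e=e_H\Bigl(\frac{N_2}{\hat\sigma N_1}\Bigr)^{2/(1-\hat\sigma)},\qquad \hat n=\frac{2\hat eN_1}{n_H}.\tag{6}$$

### C. Why a shorter crawl cannot

Put $T_*=\min(\nu^{1-\sigma},\nu^{1/2})$, which has the order of $\min(\bar d,e_G^{1/4})$.

**Proposition 4 (Lower bound).** *Fix $r>1$. Let an estimator of $n_G$ or $e_G$ use $\psi$, $T$, $H$, the itinerary of the walk in $H$, and the weights of the visited vertices. Apply it to $T$-step crawls at sizes $\nu$ and $r^2\nu$. Let $p_{\rm err}$ be the larger of the two probabilities that it errs by more than a factor $r$.*

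1. *If $T=O(T_*)$, then $\liminf p_{\rm err}>0$.*
2. *If $T=o(T_*)$, then $\liminf p_{\rm err}\ge1/2$.*

For $\alpha\le2$ we have $T_*\asymp\bar d$. Hence **the size can be estimated consistently if and only if $T/\bar d\to\infty$**. This range contains the interval $[1.30,1.73]$ in which [1] fits its sparse networks. At the level of the threshold, discarding the itinerary costs nothing there.

For $\alpha>2$, collisions arrive before backtracks. An analyst who knows $T$ can count them, in the spirit of [6].

**Proposition 5 (Known length).** *Let $\alpha>2$ and $\nu^{1/2}\ll T\ll\nu$. Put $\hat q=2(T+1-n_H)/T$ and $\hat\sigma=1-N_3/N_2$. Then*

$$\hat e=e_H/\hat q^{\,2}\sim e_G,\qquad \hat n=\frac{2\hat e\,N_2\,\hat q^{\,1-\hat\sigma}}{\hat\sigma T}\sim n_G .$$

Longer crawls are covered by Proposition 2. With $T$ known, $T_*$ is therefore the threshold for every $\alpha>1$.

## V. Method

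Set $\Lambda=\exp((\log n_H)^{1/4})$. The density of $H$ selects one of two branches. Where a formula is undefined, the output is arbitrary.

**Dense crawls: $n_H^2\le\Lambda e_H$.** Put $J=2^{\lceil\sqrt{\log n_H}\rceil}$ and $\hat\sigma=\log_2(N_J/N_{2J})$. The function $h_\sigma(q)=q^{1-\sigma}A_\sigma(q)$ increases from $0$ to $\sigma$ on $(0,1]$. Solve

$$h_{\hat\sigma}(\hat q)=\frac{\hat\sigma N_1}{\Gamma(1-\hat\sigma)J^{\hat\sigma}N_J},\tag{7}$$

taking $\hat q=1$ if the right side exceeds $\hat\sigma$. Then solve for $\hat\theta>0$ in

$$\Psi(\hat\theta)=2e_H\frac{1-\hat q}{\hat q},\qquad \Psi(\theta)=\sum_{v\in R}\frac{D_v}{e^{\theta D_v}-1}.\tag{8}$$

Equation (8) asks a Horvitz–Thompson estimate of the unvisited volume to agree with the coverage. The outputs are

$$\hat e=\frac{e_H}{\hat q^{\,2}},\qquad \hat n=\frac{N_1}{A_{\hat\sigma}(\hat q)\,\hat q\,\hat\theta}.$$

**Sparse crawls: $n_H^2>\Lambda e_H$.** Here the walk has found all the hubs. Let $F_H(x)=\#\{v\in R:D_v>x\}$ and $x_0=\sqrt{e_H}\,\Lambda^{-1/4}$. The outputs are

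$$\hat e=e_H,\qquad\hat\sigma=\log_2\frac{F_H(x_0)}{F_H(2x_0)},\qquad \hat n=\Gamma(1-\hat\sigma)\,x_0^{\hat\sigma}F_H(x_0).$$

## VI. What remains open

**Light tails with unknown length.** For $\alpha>2$, the threshold for $H$ alone lies between $\nu^{1/2}$ and $\nu^{1-\sigma}$. Closing the gap means deciding whether collisions leave a usable trace once the itinerary and $T$ are erased.

**Structured kernels.** The backtracking mechanism does not depend on rank one, but the identity $e_H\sim q^2e_G$ does. We prove nothing for the shape kernels of [1], or for snowball crawls.

**Finite graphs.** Formula (6) raises a ratio to the power $2/(1-\hat\sigma)$, so it amplifies departures from the tail law. Its accuracy on real networks is untested.

## VII. Conclusion

Uniform sampling preserves the limiting degree law of a graphex and hides the size of the graph. A random walk distorts that law in a computable way, and the distortion reveals the size. For rank-one graphexes with $\alpha\le2$, this happens exactly when the walk is long enough to have backtracked many times.

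## References

[1] J. Xu, D. Zeng, J. Paisley and Q. Zhao, "Partially observed sparse graphs: The unknown sampling rate is a tail index," arXiv:2609.26199, 2026.

[2] F. Caron and E. B. Fox, "Sparse graphs using exchangeable random measures," *J. R. Stat. Soc. B*, 2017.

[3] V. Veitch and D. M. Roy, "Sampling and estimation for (sparse) exchangeable graphs," *Ann. Statist.*, 2019.

[4] F. Caron, F. Panero and J. Rousseau, "On sparsity, power-law and clustering properties of graphex processes," arXiv:1708.03120.

[5] Z. Naulet, D. M. Roy, E. Sharma and V. Veitch, "Bootstrap estimators for the tail-index and for the count statistics of graphex processes," arXiv:1712.01745.

[6] L. Katzir, E. Liberty and O. Somekh, "Estimating sizes of social networks via biased sampling," *WWW*, 2011.

[7] V. Kanade, F. Mallmann-Trenn and V. Verdugo, "How large is your graph?" arXiv:1702.03959.

[8] A. Ben-Hamou, R. I. Oliveira and Y. Peres, "Estimating graph parameters with random walks," arXiv:1709.00869.

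[9] M. Kurant, C. T. Butts and A. Markopoulou, "Graph size estimation," arXiv:1210.0460.

[10] C. Fan and W. Shin, "The matching number characterizes the query complexity of edge counting and degree moment estimation," arXiv:2610.14604, 2026.

[11] M. Kurant, A. Markopoulou and P. Thiran, "Towards unbiased BFS sampling," arXiv:1102.4599.

[12] S. Athreya and A. Röllin, "Dense graph limits under respondent-driven sampling," *Ann. Appl. Probab.*, 2016.

[13] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, 1953.

[14] L. F. James, A. Lijoi and I. Prünster, "Posterior analysis for normalized random measures with independent increments," *Scand. J. Statist.*, 2009.

[15] C. Sabot and P. Tarrès, "Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model," *J. Eur. Math. Soc.*, 2015.

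[16] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, 1984.

## Appendix: Proofs

Write $t=T/\nu$, $\lambda_v=Sw_v$ and $m=\int w\,\rho(dw)$. Let $I_{uv}$ be the edge indicators, and let $\mathrm{Po}(i;x)=e^{-x}x^i/i!$, with value zero for $i<0$.

Constants $c,C>0$ may change between lines. The symbol $\eta$ denotes $\nu^{-\epsilon}$ for some $\epsilon>0$ that may decrease between lines, so it absorbs factors $\nu^{o(1)}$. "Whp" means with probability tending to one.

We use two facts about a sum $\Delta$ of independent Bernoulli variables. First, its law is within the largest success probability of the Poisson law of the same mean, in total variation [16]. Second,

$$\frac1{1+\mathbb E\Delta}\le\mathbb E\frac1{1+\Delta}\le\frac1{\mathbb E\Delta}.\tag{9}$$

The left inequality is Jensen's. The right one follows by integrating $\mathbb E(1-z)^\Delta\le e^{-z\mathbb E\Delta}$ over $z\in[0,1]$.

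### A. The weights and the seed

Decrease $\delta$ so that $\delta\le\sigma/3$, and let $F(\lambda)=\#\{v:\lambda_v>\lambda\}$. We have $S=\nu m+O_P(\sqrt\nu)$. A unit Poisson process $\Pi$ satisfies $\sup_x|\Pi(x)-x|/x^{2/3}<\infty$ almost surely, so this supremum is at most $\nu^{1/3}$ whp. With (1), this gives whp, for all $\lambda>0$,

$$\Bigl|F(\lambda)-\frac{n_0\lambda^{-\sigma}}{\Gamma(1-\sigma)}\Bigr|\le Cn_0\nu^{-\delta}\lambda^{\delta-\sigma}.\tag{10}$$

Except in Section G, we condition on weights satisfying (10) and $S\asymp\nu$. For a small constant $w_0$, the *core* $\{v:w_v>w_0\}$ has $\asymp\nu$ vertices. Dyadic summation gives $\pi\{v:w_v\le w\}\asymp w^{1-\sigma}$ for $w\le1$. Hence

$$q\asymp\min(1,t),\qquad 1-q\ge c\min(1,1/t).\tag{11}$$

Chebyshev's inequality gives $2e_G\sim S^2$. Poisson approximation and (10) give

$$\mathbb En_G=\sum_v(1-e^{-\lambda_v})+O(S)=n_0(1+o(1)).$$

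One edge changes $n_G$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}n_G=O(S^2)$. Thus $n_G\sim n_0$ and $B\sim T/\bar d$.

Next,

$$\sum_v\mathbb E|d_v-\lambda_v|\le\sum_v\bigl(2\min(\lambda_v,\sqrt{\lambda_v})+w_v^2\bigr)=o(S^2).$$

The stationary seed can therefore be coupled to agree whp with a seed drawn from $\pi$ independently of the edges. We may use either. The *independent seed* is the default below. If it is isolated, the walk is killed.

For deterministic vertex sets $U,U'$,

$$\begin{aligned}\#\{k:X_{k-1}\in U,\ X_k\in U'\}&=O_P\bigl(T\pi(U)\pi(U')\bigr),\\ \#\{k:X_{k-1}=X_{k+1}\in U\}&=O_P\bigl(B\pi(U)\bigr).\end{aligned}\tag{12}$$

To see this, use the stationary seed. Given $G$, the patterns $(x,v)$ and $(x,v,x)$ have probabilities $I_{xv}/(2e_G)$ and $I_{xv}/(2e_Gd_v)$. By (9), $\mathbb E[I_{xv}/d_v]\le2\pi_x\min(\lambda_v,1)$, and $\sum_v\min(\lambda_v,1)=O(n_0)$. Markov's inequality on the event $2e_G\ge S^2/2$ gives (12).

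### B. Mixing and regularity

Put $\gamma=(1-\sigma)/4$. Call $v$ *heavy* if $\lambda_v\ge\nu^\gamma$ and *light* otherwise. Then $\pi(\text{light})=O(\eta)$. By (12), the walk is at a light vertex only $O_P(\eta T)$ times.

**Lemma 1.** *Whp $d_v\le6\max(\lambda_v,\nu^\gamma)$ for all $v$, and all heavy vertices lie in one component $G^*$. There is a constant $r_0$ such that whp the transition matrix satisfies $P^{r_0}(x,v)\ge c\pi_v$ for all $x\in G^*$ and all heavy $v$.*

*Proof.* For a light vertex, the degree bound fails with probability at most $\lambda_v2^{-5\nu^\gamma}$, and these probabilities sum to $o(1)$. Chernoff bounds give the degree bound for heavy vertices. They also show that whp:

- every heavy $v$ has at least $c\lambda_v$ core neighbours;
- any two core vertices, equal or not, have at least $c\nu$ common core neighbours.

The largest light weight times the total light weight is at most $C\nu^{\gamma-(1-\gamma)(1-\sigma)}\le C\nu^{-2\gamma}$. Attaching vertices one at a time, the expected number of light trees on $k$ vertices is at most $C_kS^2\nu^{-2\gamma(k-2)}$. This tends to zero for a large fixed $k$. So whp the subgraph induced by the light vertices has components of bounded size.

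Take a shortest path from a light $x\in G^*$ to the heavy set. It has bounded length, and its light vertices other than the last have bounded degree. A fraction at least $c$ of the neighbours of the last one are heavy. Hence the walk reaches a heavy vertex in boundedly many steps with probability at least $c$.

From a heavy vertex it steps into the core with probability at least $c$, and it can repeat this to stay there until a fixed time. Two more steps reach any given core vertex with probability at least $c/\nu$. A final step reaches a heavy $v$ with probability at least $c\lambda_v/\nu^2\asymp\pi_v$. ∎

For the rest of this section and in Sections C and D, assume $\nu^\kappa\le T\le\nu^{1+o(1)}$. Put

$$K=\max\{j,(1+t)\log^9\nu\}=\nu^{o(1)}.$$

Run the walk in continuous time, crossing each edge at rate one. Let $\xi_k$ be the holding time at $X_k$, and let $\mathcal F_k$ be generated by $X_0,\dots,X_k$ and $\xi_0,\dots,\xi_{k-1}$. Let $L_v$ be the time spent at $v$ before arrival at $X_k$.

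Call $k$ *regular* if the walk has not been killed, no vertex has been visited more than $K$ times, and $L_v\le K/\lambda_v$ for all $v$. This event is $\mathcal F_k$-measurable.

**Lemma 2.** *Whp every $k\le T$ is regular.*

*Proof.* The seed is heavy whp. Lemma 1 is a Doeblin condition, so with $s=\lceil\log^2\nu\rceil$ we have $P^s(x,v)\le C/\nu$ throughout $G^*$. For each $k$, the number of $i\le T$ with $X_{k+is}=X_k$, $i\ge1$, is therefore dominated by a $\mathrm{Bin}(T,C/\nu)$ variable. A union bound over $k$, summed over residues modulo $s$, bounds all visit counts by $C(1+t)\log^4\nu$ whp.

The variables $d_{X_k}\xi_k$ are standard exponentials, so whp all are at most $\log^2\nu$. By Chernoff, whp $d_v\ge\lambda_v/2$ whenever $\lambda_v\ge\log^2\nu$. Every visited vertex thus has $d_v\ge\lambda_v/\log^2\nu$, and the bound on $L_v$ follows. ∎

### C. The graph given the walk

Given $G$, the likelihood of the history up to step $k$ is

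$$\pi_{X_0}\prod_{i<k}I_{X_iX_{i+1}}\prod_{\{u,v\}}e^{-I_{uv}(L_u+L_v)}.$$

This factorises over pairs. So, given $\mathcal F_k$, traversed edges are present, and all other pairs are **independent** with probabilities

$$p_{uv}=\frac{\tilde w_u\tilde w_v}{1-w_uw_v+\tilde w_u\tilde w_v},\qquad\tilde w_v=w_ve^{-L_v}.$$

At a regular time, $0\le w_v-\tilde w_v\le K/S$, and the difference vanishes at unvisited vertices. Therefore

$$p_{uv}=(1+O(\eta))\tilde w_u\tilde w_v,\qquad\sum_v\tilde w_v=S(1+O(\eta)).\tag{13}$$

**Lemma 3.** *Let $k$ be regular, let $x=X_k$, and for $u\ne x$ put $P_u=\mathbb P(X_{k+1}=u\mid\mathcal F_k)$.*

1. *If $xu$ is untraversed, then $P_u\le2\pi_u$.*
2. *If $x$ is heavy, then $P_u=(1+O(\eta))\tilde w_u/S$ for untraversed $xu$, and $P_u\le2\nu^{-\gamma}$ for traversed $xu$. The law of $X_{k+1}$ is then within $O(\eta)$ of $\pi$ in total variation.*

*Proof.* We have $P_u=p_{xu}\mathbb E[(1+\Delta)^{-1}\mid\mathcal F_k]$, where $\Delta$ counts the other neighbours of $x$ and $p_{xu}=1$ for a traversed edge. At most $2K$ edges at $x$ are traversed. By (13), the conditional mean of $\Delta$ lies between $S\tilde w_x(1-O(\eta))$ and $S\tilde w_x(1+O(\eta))+2K$. For heavy $x$ we have $S\tilde w_x\ge\nu^\gamma-K$. Now apply (9). ∎

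**Lemma 4.** *For any function $f$ of the vertices with values in $[0,1]$, determined by the weights,*

$$\sum_{v\in R}f_v=\sum_vf_v(1-e^{-T\pi_v})+O_P(\eta T).\tag{14}$$

*Also*

$$\sum_{v\in R}|D_v-q\lambda_v|=O_P(\eta TqS),\qquad 2e_H=q^2S^2(1+O_P(\eta)).\tag{15}$$

*Proof.* Couple each step maximally, given the past, with a fresh draw from $\pi$. This produces independent $Y_0,\dots,Y_T$ of law $\pi$. By Lemmas 2 and 3 and the bound on light visits, $X_k\ne Y_k$ for only $O_P(\eta T)$ indices.

The sum of $f$ over $\{Y_0,\dots,Y_T\}$ has variance $O(T)$, by Efron–Stein. Replacing the sample size by a Poisson variable of mean $T$ changes its mean by $O(\sqrt T)$. This proves (14).

Take $f=w$ and note that $qS\asymp\min(T,\nu)=T\nu^{-o(1)}$. Then whp

$$Z:=\sum_{v\in R}w_v=qS(1+O(\eta)).$$

Let $\mathcal E\in\mathcal F_T$ be the event that this holds and all times are regular. On $\mathcal E$, put $y_v=S\tilde w_v\in[\lambda_v-K,\lambda_v]$. Given $\mathcal F_T$, (13) shows that

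$$D_v=a_v+\Delta_v,\qquad \mathbb E[\Delta_v\mid\mathcal F_T]=qy_v(1+O(\eta)).\tag{16}$$

Here $a_v\le2K$ counts traversed edges, and $\Delta_v$ is a sum of independent Bernoulli variables with success probabilities at most $2w_v$. So the conditional mean of $|D_v-q\lambda_v|$ is $O(K+\eta qS+\sqrt{qS})=O(\eta qS)$. Summing over $R$ gives the first part of (15). The second follows because $\sum_{v\in R}q\lambda_v=qSZ$. ∎

### D. Proposition 1

The assertions about $q$, $B$ and $e_H$ have been proved. It remains to prove (4) and (5).

*The coefficients.* Let

$$u(y)=\frac{\sigma}{\Gamma(1-\sigma)}\int_y^\infty e^{y-\lambda}\lambda^{-1-\sigma}\,d\lambda .$$

This function is decreasing. By Fubini, its Laplace transform at $z$ is

$$\frac{\sigma}{\Gamma(1-\sigma)}\int_0^\infty\frac{e^{-z\lambda}-e^{-\lambda}}{1-z}\lambda^{-1-\sigma}d\lambda=A_\sigma(z).$$

Hence $b_i=\int\mathrm{Po}(i;qy)u(y)\,dy$. This equals $q^{-1}\mathbb E\,u(\Gamma_{i+1}/q)$ for a standard gamma variable $\Gamma_{i+1}$ of shape $i+1$, so it decreases in $i$.

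Multiplying (3) by $1-q+qz$ gives the recursion in (5), and monotonicity gives the inequalities. Concavity of $x^\sigma$ gives $b_0\in[\sigma,1]$. In particular,

$$M_1\asymp B\asymp T\nu^{\sigma-1},\qquad M_j\ge cBq^{\sigma-1}/K\quad(j\ge2).\tag{17}$$

*Candidates.* Call $v$ *small* if $\lambda_v\le K^2/q$. Small vertices satisfy $w_v=O(\eta)$ and $T\pi_v\le\nu^{-1+o(1)}$. Also $T\pi(\text{small})\le CK^2Bq^{\sigma-1}$.

By (16) and Chernoff, whp no other visited vertex has $D_v\le j$, because its conditional mean degree is at least $K^2/2$ and $j\le K$.

Call $k\in\{1,\dots,T-1\}$ a *candidate* if $X_k$ is small and, in the case $j=1$, also $X_{k+1}=X_{k-1}$. Apart from $X_0$ and $X_T$, every small vertex with $D_v=j$ is first visited at a candidate time. By (12) and (17), there are $O_P(K^3M_j)$ candidates. Only $O_P(\eta M_j)$ of them have $X_{k-1}$ or $X_{k+1}$ light.

Call a candidate *clean* if $X_{k-1}$ and $X_{k+1}$ are heavy and $v=X_k$ is visited exactly once. Suppose a first-visit candidate has these two neighbours heavy. The walk is at one of them at no more than $2K$ regular times. By Lemma 3, given $\mathcal F_{k+1}$, the probability of returning to $v$ from a regular time is at most

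$$4K\nu^{-\gamma}+2T\pi_v=O(\eta).$$

Apply this to the first $\nu^{\epsilon'}M_j$ candidates, for a small $\epsilon'>0$; whp these are all the candidates. It follows that only $O_P(\eta M_j)$ first-visit candidates fail to be clean.

*Scores.* Call $k\in\{1,\dots,T-1\}$ a *probe* if $k-1$ is regular, $X_{k-1}$ is heavy, and $v=X_k$ is small and new. At a probe, put $\lambda=\lambda_v$ and $y=\lambda e^{-\xi_k}$. Put $a=1$ if the walk backtracks and $a=2$ otherwise. Define

$$\zeta_k=\mathbf 1\{y\ge\lambda-K\}\,\mathrm{Po}(j-a;qy),$$

and set $\zeta_k=0$ at other times. The score is $\mathcal F_{k+1}$-measurable and vanishes outside first-visit candidates.

On $\mathcal E$, a clean candidate is a probe with $a_v=a$ and $y_v=y$. Since $qy\le K^2$, (16) and Poisson approximation give

$$\mathbb P(D_v=j\mid\mathcal F_T)=\zeta_k+O(\eta).$$

The events $\{D_v=j\}$ and $\{D_{v'}=j\}$ share only the pair $vv'$. Their conditional covariance is therefore at most $2w_vw_{v'}=O(\eta^2)$ in absolute value. Conditional Chebyshev now yields

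$$N_j=\sum_k\zeta_k+O_P\Bigl(\eta M_j+\bigl(\textstyle\sum_k\zeta_k\bigr)^{1/2}+1\Bigr).\tag{18}$$

*The mean score.* At a probe, given $\mathcal F_k$, we have $d_v=1+\Delta$. Here $\Delta$ is a Bernoulli sum with probabilities $p_{vu}=O(\eta)$ and mean $\lambda(1+O(\eta))$. This uses only the regularity of $k-1$, since the edge to $X_{k-1}$ is traversed and no other local time has changed.

The density of $\xi_k=s$ together with a backtrack is

$$\mathbb Ee^{-sd_v}=e^{-s}\prod_u\bigl(1-p_{vu}(1-e^{-s})\bigr).$$

For a forward step it is $\mathbb E[\Delta e^{-sd_v}]$. This is the same expression multiplied by

$$\sum_u\frac{p_{vu}e^{-s}}{1-p_{vu}(1-e^{-s})}=y(1+O(\eta)).$$

Thus, where $\lambda-y\le K$, the pair $(y,a)$ has density

$$(1+O(\eta))\,\lambda^{-1}y^{a-1}e^{y-\lambda},\qquad 0<y<\lambda.$$

Without the error factor this is a probability density, and it gives mass at most $e^{-K}$ to $\{\lambda-y>K\}$. Use $y\,\mathrm{Po}(j-2;qy)=\frac{j-1}{q}\mathrm{Po}(j-1;qy)$. We obtain

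$$\mathbb E[\zeta_k\mid\mathcal F_k]=(1+O(\eta))f(\lambda)+O(e^{-K}),$$

where

$$f(\lambda)=\frac{j-1+q}{q\lambda}\,g(\lambda)\le1,\qquad g(\lambda)=\int_0^\lambda e^{y-\lambda}\mathrm{Po}(j-1;qy)\,dy .$$

If $k-1$ is regular and $X_{k-1}$ is heavy, Lemma 3 gives

$$\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=(1+O(\eta))\sum_{v\ \text{small, unvisited}}\pi_vf(\lambda_v)+O(e^{-K}).$$

Visited small vertices would add at most $\nu^{-1+o(1)}$ to this sum. Vertices that are not small would add $O(e^{-cK})$. Both amounts are $O(\eta M_j/T)$ by (17).

*Summing over the weights.* We have

$$T\sum_v\pi_vf(\lambda_v)=\tau\,\frac{j-1+q}{q}\int_0^\infty g'(\lambda)F(\lambda)\,d\lambda .$$

After integration by parts, the main term of (10) contributes $n_0b_{j-1}$ to the integral. For the error, put $\chi(y)=\mathrm{Po}(j-1;qy)$, so that

$$g'(\lambda)=\chi(0)e^{-\lambda}+\int_0^\lambda e^{y-\lambda}\chi'(y)\,dy.$$

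The function $x\mapsto\mathrm{Po}(j-1;x)$ is $1$-Lipschitz and has total variation at most two. Hence

$$\int|g'(\lambda)|\lambda^{\delta-\sigma}d\lambda\le C\chi(0)+\int|\chi'(y)|y^{\delta-\sigma}dy\le C\mathbf 1\{j=1\}+Cq^{\sigma-\delta}.$$

By (5), the relative error is $O(j^2(q\nu)^{-\delta})=O(\eta)$.

So $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=(1+O(\eta))M_j/T$ when $k-1$ is regular and $X_{k-1}$ is heavy, and it is zero otherwise. Only $O_P(\eta T)$ times are of the second kind.

For each parity of $k$, the variables $\zeta_k-\mathbb E[\zeta_k\mid\mathcal F_{k-1}]$ are martingale differences with total variance $O(M_j)$. Therefore

$$\sum_k\zeta_k=M_j+O_P\bigl(\eta M_j+\sqrt{M_j}\bigr).$$

Substituting into (18) proves (4). ∎

### E. Proposition 2

By passing to subsequences, assume either that $t\le\exp(\log^{1/3}\nu)$ throughout (Case I), or that the reverse holds throughout (Case II).

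*The dense branch is accurate in Case I.* By (14) with $f=1$, $n_H$ is asymptotic to a function of the weights, and $\log n_H\asymp\log\nu$. So whp $J$ takes one of two values fixed by the weights, and Proposition 1 applies at $J$ and $2J$.

We have $Bq^{\sigma-1}\ge cT^\sigma$ and $p_i=\frac{\sigma}{\Gamma(1-\sigma)}i^{-1-\sigma}(1+O(1/i))$. Thus (4) and (5) give

$$N_J=\frac{\sigma Bq^{\sigma-1}J^{-\sigma}}{\Gamma(1-\sigma)}\bigl(1+O_P(1/J)\bigr),$$

and likewise at $2J$. Hence $\hat\sigma=\sigma+O_P(1/J)$.

Since $B\to\infty$, we also have $N_1=BA_\sigma(q)(1+O_P(\eta+B^{-1/2}))$. The right side of (7) is therefore $h_\sigma(q)(1+O_P(\varepsilon_\nu))$, where

$$\varepsilon_\nu=B^{-1/2}+e^{-c\sqrt{\log\nu}}\to0.$$

With $x=\log(1/q)$, we have $h_\sigma(q)=\int_0^\sigma e^{zx}dz\big/\int_0^1e^{zx}dz$. Let $\ell(x)$ be the mean of the density on $[0,1]$ proportional to $e^{zx}$. It is increasing, and at least $1/2$ for $x\ge0$. Therefore

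$$\partial_x\log h_\sigma=\sigma\ell(\sigma x)-\ell(x)\le-\frac{1-\sigma}2,\qquad 0\le\partial_\sigma\log h_\sigma\le x+\frac1\sigma .$$

Since $x=O(\log\nu)$, it follows that $\log(\hat q/q)=O_P(\varepsilon_\nu)$. Consequently $\hat e\sim e_G$ and $A_{\hat\sigma}(\hat q)\sim A_\sigma(q)$.

We also need $1-\hat q\sim1-q$. If $t\le1$, then $1-q\ge c$ by (11). If $t>1$, then $B\ge c\nu^\sigma$ and $1-q\ge c\exp(-\log^{1/3}\nu)$. In both cases $\varepsilon_\nu=o(1-q)$, as required.

Put $\theta_0=\tau/q$ and $\phi(x)=x/(e^x-1)$. The function $\phi$ is decreasing, Lipschitz and bounded by one. By (15) and then (14),

$$\theta_0\Psi(\theta_0)=\sum_{v\in R}\phi(\theta_0D_v)=\sum_{v\in R}\phi(T\pi_v)+O_P(\eta T)=T(1-q)+O_P(\eta T).$$

So $\Psi(\theta_0)\sim q(1-q)S^2\sim\Psi(\hat\theta)$, by (8). Because $\theta\Psi(\theta)$ is decreasing,

$$|\log(\hat\theta/\theta_0)|\le|\log(\Psi(\hat\theta)/\Psi(\theta_0))|\to0$$

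in probability. Hence $\hat q\hat\theta\sim\tau$ and $\hat n\sim B/\tau=n_0\sim n_G$.

*The sparse branch is accurate on the event $\{t\ge c\sqrt\Lambda\}$.* Put $\omega=\max(t^{-1}\log^2\nu,\ \nu^{-1/2})$. Vertices of weight above $\omega$ are heavy. By Lemma 1, each is missed with probability at most $e^{-c\log^2\nu}$, so whp all are visited.

By Chernoff, whp each such vertex has degree at most $\lambda_v(1+\eta)$. Whp it also has at least $\lambda_v(1-C\omega^{1-\sigma}-\eta)$ neighbours of weight above $\omega$. All other vertices have degree at most $6S\omega$.

In Case II this gives $n_H\ge c\nu\omega^{-\sigma}$. Since also $n_H\le n_G$, we have $\log n_H\asymp\log\nu$ in both cases.

On the stated event, $\omega\le\Lambda^{-1/3}$. Summing the degree bounds gives $e_H\sim e_G$, so $x_0\asymp\nu\Lambda^{-1/4}\gg S\omega$. For $x\in\{x_0,2x_0\}$ and some $\epsilon>0$, the count $F_H(x)$ therefore lies between the two values $F(x(1\pm C\Lambda^{-\epsilon}))$. By (10), after decreasing $\epsilon$,

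$$F_H(x)=\frac{n_0x^{-\sigma}}{\Gamma(1-\sigma)}\bigl(1+O(\Lambda^{-\epsilon})\bigr).$$

Thus $\hat\sigma-\sigma=O(\Lambda^{-\epsilon})=o(1/\log\nu)$, and $\hat n\sim n_0$.

*The rule selects an accurate branch.* In Case I, $n_H\le T+1$ and $e_H\asymp\min(T,\nu)^2$ whp. So $n_H^2/e_H\le C\max(1,t^2)$, and selection of the sparse branch implies $t\ge c\sqrt\Lambda$.

In Case II, whp $t\ge\sqrt\Lambda$ and $n_H^2/e_H\ge c\omega^{-2\sigma}>\Lambda$. So the sparse branch is selected and is accurate. ∎

### F. Proposition 3

Suppose $\nu^\kappa\le T\ll\nu$, so that $q\to0$. By (5),

$$M_1\sim B,\qquad M_2=\sigma Bq^{\sigma-1}\bigl(1+O(q^{1-\sigma})\bigr),\qquad M_3=\sigma(1-\sigma)Bq^{\sigma-1}\bigl(1+O(q)\bigr).$$

The last two have order $T^\sigma$. So (4) gives

$$1-N_3/N_2=\sigma+O_P(q^{1-\sigma}+\eta)=\sigma+o_P\bigl(1/\log(1/q)\bigr).\tag{19}$$

When $B\to\infty$, it follows that $(\hat\sigma N_1/N_2)^{1/(1-\hat\sigma)}\sim q$, and hence $\hat e\sim e_G$. Finally, (14) gives $n_H\sim T$. Therefore $N_1/n_H\sim1/\bar d$ and $\hat n\sim n_G$. ∎

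### G. Proposition 4

We no longer condition on the weights. We use the independent seed, which changes probabilities by $o(1)$. Let $P_\nu$ be the law of the enlarged observation, with vertices numbered in order of first visit.

Define a reference law $Q$ as follows. The itinerary is $0,1,\dots,T$, and the weights are independent with law $w\rho(dw)/m$. The path edges are present. Every other pair $ik$ is an edge independently with probability $w_iw_k$. This law does not depend on $\nu$.

Apply the multivariate Mecke formula to the $T+1$ distinct vertices of a self-avoiding itinerary. On such itineraries, $P_\nu$ has density

$$\mathcal L=\mathbb E\Bigl[\frac{\nu m}{Z+S'}\prod_{k<T}\frac{\nu mw_k}{D_k+\Delta_k}\Bigr]$$

with respect to $Q$. Here $Z=\sum_{k\le T}w_k$, and the expectation is over the rest of the graph. Its weights form an independent Poisson process with total $S'$, and it contains $\Delta_k$ neighbours of vertex $k$.

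We have $\mathbb ES'=\nu m$ and $\mathbb E\Delta_k=\nu mw_k$. Two applications of Jensen's inequality give

$$-\log\mathcal L\le\frac{T+1}{\nu m}+\sum_{k<T}\log\Bigl(1+\frac{D_k}{\nu mw_k}\Bigr).$$

Under $Q$, $\mathbb E[D_k\mid w_k]\le2+Tw_k$. A further application of Jensen gives

$$\mathrm{KL}(Q\,\|\,P_\nu)\le\frac{T^2+T+1}{\nu m}+\frac Tm\int\log\Bigl(1+\frac2{\nu mw}\Bigr)w\,\rho(dw).$$

The range $w>1/\nu$ contributes $O(\nu^{\sigma-1})$ to the integral, by (1). The range $w\le1/\nu$ contributes at most $C\sum_{i\ge0}(i+1)(2^{-i}/\nu)^{1-\sigma}$, which has the same order. Hence

$$\mathrm{KL}(Q\,\|\,P_\nu)\le C\bigl(T^2/\nu+T\nu^{\sigma-1}\bigr).$$

The same bound holds at size $r^2\nu$.

The target is asymptotic to a constant times $\nu^{1+\sigma}$ or $\nu^2$. Up to events of probability $o(1)$, success at the two sizes therefore requires the estimate to lie in two disjoint deterministic intervals. One of these intervals is missed with $Q$-probability at least $1/2$.

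For any event $E$,

$$\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2.$$

If $T=O(T_*)$, the divergence is bounded, so this gives a positive lower bound on the error probability. If $T=o(T_*)$, the divergence tends to zero. Pinsker's inequality then gives $p_{\rm err}\ge1/2-o(1)$. ∎

### H. Proposition 5

Here $\sigma<1/2$, and $q\sim T\|\pi\|_2^2\asymp T/\nu$. The number $T+1-n_H$ counts the steps that arrive at a visited vertex. We split them by whether the edge used was already traversed.

Under the stationary seed and given $G$, consider steps that reuse an edge from a vertex with at most $2K$ traversed edges. Their expected number is at most $2KT/\bar d$. By Lemma 2, the number of all steps reusing an edge is therefore

$$O_P(KT\nu^{\sigma-1})=o_P(T^2/\nu).$$

Let $Z_k$ be the total weight visited by time $k$. The sequence $(Y_k)$ from the proof of Lemma 4 has $O_P(T^2/\nu)=o_P(T)$ repetitions. That coupling and Kolmogorov's maximal inequality give, uniformly in $k\le T$,

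$$Z_k=kS\|\pi\|_2^2+o_P(T).$$

At a regular time, consider the conditional probability of reaching a visited vertex by an untraversed edge. By Lemma 3 it is at most $2T/S$. If $X_k$ is heavy, it equals $(Z_k+O(\eta T))/S$.

These probabilities sum to $(1+o_P(1))T^2\|\pi\|_2^2/2$, which has order $T^2/\nu\to\infty$. The associated martingale has variance $O(T^2/\nu)$. Hence $T+1-n_H\sim Tq/2$, so $\hat q\sim q$ and $\hat e\sim e_G$.

By (19) and the formula for $M_2$, we have $N_2\hat q^{\,1-\hat\sigma}/\hat\sigma\sim B\sim T/\bar d$. Therefore $\hat n\sim2e_G/\bar d=n_G$. ∎
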